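# Learning the Information–Energy Tradeoff from Noisy Measurements: The Optimal Exponent over Hölder-Smooth Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—In simultaneous information and energy transmission, the tradeoff between rate and energy depends on a harvesting function that must be measured. For harvesting functions of bounded variation and uniformly bounded input densities, Seo and Kim recover this tradeoff from $m$ noisy samples on a regular grid with energy loss $\widetilde O(m^{-1/3})$. We determine how far this exponent can be improved by choosing the measurement locations, assuming Gaussian measurement noise and a known bound on the harvesting function. Suppose the channel has bounded likelihood ratios and is Hölder smooth of order $a$ in its input. Then a random schedule, drawn before any measurement, attains loss $\widetilde O(m^{-(2a+1)/(4a+3)})$ at every rate below capacity. On the Gaussian channel it attains $\widetilde O(m^{-1/2})$. Our main result is a converse: for every $a\ge0$, we construct one channel in this class on which no schedule, even an adaptive one, has a better exponent at any positive rate below capacity. The same exponents govern the information loss away from maximal energy. The exponent $1/3$ cannot be improved with deterministic schedules, for the task of finding a good input distribution, or, on some channels, exactly at capacity.

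**Index Terms**—energy harvesting, capacity-energy function, minimax lower bounds, multilevel Monte Carlo, secret sharing

## I. Introduction

Simultaneous information and energy transmission (SIET) lets a single signal power a device and communicate with it. Its fundamental limit is the capacity-energy function [1], which depends on the energy that the receiver harvests from each input symbol. For real circuits this harvesting function is obtained from measurements. It has been fitted by neural networks [2] and, with guarantees for smooth functions, by splines and local polynomials [3].

Seo and Kim [4] treat harvesting functions of bounded variation under a bound on the input density. From $m$ noisy samples on a regular grid, they form a wavelet reconstruction and compare its tradeoff curve with the true one. The expected gap in energy, called the energy loss, is $O(m^{-1/3}\sqrt{\log m})$. The expected gap in rate, called the information loss, is $\widetilde O(m^{-1/6})$ when the curve is Lipschitz. They also state that $m^{-1/3}$ is optimal for some channel and rate, and they set adaptive sampling aside because locations must be fixed in advance.

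The closest statistical results concern the case without a rate constraint, where the deliverable energy is essentially an $L_1$ distance from the harvesting function to the constants. In white noise, estimating an $L_1$ norm is only logarithmically easier than estimating the function [5], [6]. With repeated measurements at random points, multilevel Monte Carlo [7], [8] estimates such nested expectations at a nearly parametric rate [9], [10]. Lower bounds in that sampling model appear in [11], and Nguyen [12] obtains sharp logarithmic factors for certain values optimized over one scalar threshold. A rate constraint replaces the scalar by an infinite-dimensional family of functions determined by the channel. We show that this changes the polynomial order, and we find the worst-case order.

Write
$$\gamma_a=\frac{2a+1}{4a+3},$$
which increases from $1/3$ to $1/2$ and equals $3/7$ for Lipschitz channels. For uniformly bounded harvesting functions of bounded variation, our findings are the following.

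- On every $a$-smooth channel (Section II-B), a predetermined random schedule has energy loss $\widetilde O(m^{-\gamma_a})$ below capacity. The information loss obeys the same bound away from maximal energy. On the additive white Gaussian noise (AWGN) channel, both bounds become $\widetilde O(m^{-1/2})$.
- For every $a\ge0$, there is a fixed $a$-smooth channel on which every adaptive schedule has energy loss at least $m^{-\gamma_a-o(1)}$ at each positive rate below capacity. A corresponding bound holds for the information loss.
- On every channel with bounded pairwise divergences, and at every rate below capacity, deterministic schedules cannot beat the exponent $1/3$. Neither can any schedule that must output a near-optimal input distribution. At capacity, we give a fixed channel whose energy loss is $\Theta(m^{-1/3})$ even with adaptive schedules.

Thus, on smooth channels, learning what a link can deliver is polynomially easier than learning how to deliver it.

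The converse hides one bit in the harvesting function by secret sharing with a linear code [13], and it builds a decoder for that bit into the channel. The use of dual distance against query algorithms follows Ben-Sasson, Harsha and Raskhodnikova [14]. The decoder is in the spirit of linear programming decoding [15]. Mutual information enforces the decoder's constraints only through a weak quadratic penalty, so we use a recursive decoder that tolerates violated constraints.

Section II states the model. Section III proves the upper bounds, and Section IV proves the converse. Section V treats the settings in which the exponent $1/3$ persists, and Section VI concludes.

## II. Background and Formulation

### A. Capacity-Energy Function

A known memoryless channel maps $x\in[0,1]$ to an output law $W_x$. Logarithms are natural. Throughout, we assume
$$D_{\max}:=\sup_{x,x'}D(W_x\|W_{x'})<\infty. \tag{1}$$
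As in [4], input densities are bounded by a constant, which we denote by $c>1$:
$$\mathcal P=\Big\{p:\ 0\le p\le c,\ \int_0^1p=1\Big\}.$$
Let $Wp$ be the output law and $I(p)$ the mutual information, and assume $C_{\max}:=\sup_{\mathcal P}I>0$. For a harvesting function $\beta$, define
$$B_\beta(R)=\sup_{p\in\mathcal P:\,I(p)\ge R}\int p\beta,\qquad C_\beta(B)=\sup_{p\in\mathcal P:\,\int p\beta\ge B}I(p).$$
We set $C_\beta(B)=0$ if no density is feasible, and write $B_{\max}=B_\beta(0)$.

Recall the identity
$$\int p(x)D(W_x\|Q)\,dx=I(p)+D(Wp\|Q). \tag{2}$$
For $q\in\mathcal P$, put $d_q(x)=D(W_x\|Wq)$. Convexity of divergence gives $0\le d_q\le D_{\max}$, and (2) gives
$$I(p)=\min_{q\in\mathcal P}\int p\,d_q,\qquad |I(p)-I(q)|\le D_{\max}\|p-q\|_1. \tag{3}$$

In [4], densities are also piecewise continuous. By (3) and concavity, that restriction does not change the curves for $R<C_{\max}$ and $B<B_{\max}$. The densities exhibited in our lower bounds are step functions.

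### B. Harvesting Functions and Channels

For fixed $K,M>0$, the harvesting function belongs to
$$\mathcal B=\{\beta:[0,1]\to[0,M]\ :\ \mathsf{TV}(\beta)\le K\}.$$
This is the class of [4] with a known range added.

A channel is **$a$-smooth**, $a\ge0$, if $W_x$ has a jointly measurable density $w(x,y)$ with respect to a probability measure $\nu$ such that, for some constant $A$,

- $A^{-1}\le w\le A$, and
- if $a>0$, then $\|w(\cdot,y)\|_{C^a}\le A$ for every $y$.

Here $C^a$ is the Hölder class whose derivative of order $\lceil a\rceil-1$ is Hölder continuous with exponent $a-\lceil a\rceil+1$. The AWGN channel, with any fixed positive noise variance, satisfies (1) and is treated separately.

### C. Problem Formulation

We observe $T_i=\beta(x_i)+Z_i$ for $i=1,\dots,m$, where the $Z_i$ are independent $\mathcal N(0,\sigma^2)$ and $\sigma>0$. Locations may repeat. A schedule is

- *deterministic* if the $x_i$ are fixed, as on the regular grid of [4];
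- *randomized* if they are drawn in advance, independently of the noise;
- *adaptive* if $x_i$ may also depend on $T_1,\dots,T_{i-1}$.

The function $\beta$ is fixed before the schedule is drawn. For a reconstruction $\hat\beta$, the energy and information losses of [4] are
$$\mathbb E|B_\beta(R)-B_{\hat\beta}(R)|\qquad\text{and}\qquad\mathbb E|C_\beta(B)-C_{\hat\beta}(B)|.$$
Take the supremum of the energy loss over $\beta\in\mathcal B$, and then the infimum over reconstructions and schedules of each type. This defines
$$\Delta_m^{\sf det}(R)\ge\Delta_m^{\sf rand}(R)\ge\Delta_m^{\sf ad}(R).$$

Our lower bounds on these losses hold for arbitrary estimators of $B_\beta(R)$ or $C_\beta(B)$. Implied constants may depend on the channel, $a,c,K,M,\sigma$ and the rate, but never on $m$ or $\beta$.

### D. A Dual Description of the Tradeoff

Both curves are controlled by
$$F_\beta(s)=\sup_{p\in\mathcal P}\Big[s\int p\beta+(1-s)I(p)\Big],\qquad 0\le s\le1.$$
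Put $M'=M+D_{\max}$. Then $F_\beta$ is bounded by $M'$ and is $M'$-Lipschitz.

**Lemma 1.** For $\beta\in\mathcal B$,
$$F_\beta(s)=\inf_{q\in\mathcal P,\ t\in[0,M']}\Big[t+c\int\big(s\beta+(1-s)d_q-t\big)_+\Big]. \tag{4}$$
If $\beta'\in\mathcal B$ and $\delta=\|F_\beta-F_{\beta'}\|_\infty$, then for $R<C_{\max}$ and $B<B_{\max}$,
$$|B_\beta(R)-B_{\beta'}(R)|\le\Big(1+\frac{M}{C_{\max}-R}\Big)\delta, \tag{5}$$
$$|C_\beta(B)-C_{\beta'}(B)|\le\Big(1+\frac{2C_{\max}}{B_{\max}-B}\Big)\delta. \tag{6}$$

*Proof.* The set $\mathcal P$ is convex and weakly compact in $L_2$. The function $\int p\,(s\beta+(1-s)d_q)$ is affine and weakly continuous in $p$, and convex in $q$. Under these conditions, Fan's minimax theorem [16] allows $\sup_p$ and $\inf_q$ to be exchanged. For bounded $f$,
$$\sup_{p\in\mathcal P}\int pf=\min_t\Big[t+c\int(f-t)_+\Big],$$
with the minimum attained at a $(1-1/c)$-quantile of $f$ [17]. Together with (3), this proves (4).

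For $R<C_{\max}$, Lagrange duality gives
$$B_\beta(R)=\min_{\lambda\ge0}\Big[(1+\lambda)F_\beta\big(\tfrac1{1+\lambda}\big)-\lambda R\Big].$$
The bracket is at least $\lambda(C_{\max}-R)$, and at $\lambda=0$ it is at most $M$. We may therefore restrict to $\lambda\le M/(C_{\max}-R)$ for both $\beta$ and $\beta'$. This proves (5).

Let $\eta=B_{\max}-B$. If $\delta>\eta/2$, then (6) is trivial. Otherwise $F_\beta(1)$ and $F_{\beta'}(1)$ are both at least $B+\eta/2$. Hence
$$C_\beta(B)=\min_{\lambda\ge0}\Big[(1+\lambda)F_\beta\big(\tfrac\lambda{1+\lambda}\big)-\lambda B\Big],$$
and likewise for $\beta'$. Each bracket is at least $\lambda\eta/2$ and equals $C_{\max}$ at $\lambda=0$. Restricting to $\lambda\le2C_{\max}/\eta$ proves (6). ∎

## III. Randomized Schedules

By (4), it suffices to estimate a family of integrals indexed by the functions $d_q$. Let $H(\epsilon)$ be the logarithm of the smallest size of an $\epsilon$-net of $\{d_q:q\in\mathcal P\}$ in $L_1[0,1]$. This quantity does not involve $\beta$.

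**Proposition 1.** For $\epsilon\le1/2$, an $a$-smooth channel has $H(\epsilon)=O(\epsilon^{-1/(2a+1)}\log(1/\epsilon))$. The AWGN channel has $H(\epsilon)=O(\log^2(1/\epsilon))$.

*Proof.* See Appendix A. ∎

We use the standard multilevel schedule [7]–[9]. Let $J$ be the largest integer with $(J+1)2^J\le m$. For each level $j=0,\dots,J$, draw $2^{J-j}$ independent uniform points in $[0,1]$, and measure each of them $2^j$ times.

**Proposition 2.** For $m\ge2$ and $0<\epsilon\le1/2$, this schedule admits a reconstruction $\hat\beta\in\mathcal B$ with
$$\sup_{\beta\in\mathcal B}\mathbb E\|F_\beta-F_{\hat\beta}\|_\infty=O\bigg(\epsilon+\log m\sqrt{\frac{H(\epsilon)+\log(1/\epsilon)}{m}}\bigg).$$

*Proof.* Let $z=(s,t,g)$ range over the product of minimal $\epsilon$-nets of $[0,1]$, $[0,M']$ and $\{d_q\}$. Clip each $g$ to $[0,D_{\max}]$. Put
$$\varphi_z(y,x)=(sy+(1-s)g(x)-t)_+,\qquad\Psi(z)=\int\varphi_z(\beta(x),x)\,dx.$$
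The function $\varphi_z$ is $1$-Lipschitz in $y$.

At a point $X$ of level $j$, let $\bar T$ be the mean of its measurements. For $j\ge1$, let $\bar T'$ be the mean of the first half of them. Define
$$U_0=\varphi_z(\bar T,X),\qquad U_j=\varphi_z(\bar T,X)-\varphi_z(\bar T',X)\quad(j\ge1).$$
Let $\hat\Psi(z)$ be the sum over $j$ of the average of $U_j$ over the points of level $j$.

The expectations telescope to that of $\varphi_z(\bar T,X)$ at level $J$. Hence the bias is at most $\sigma2^{-J/2}$.

For $j\ge1$, we have $|U_j|\le|\bar T-\bar T'|$, where $\bar T-\bar T'\sim\mathcal N(0,\sigma^22^{-j})$. Also $|U_0|\le M'+|\bar T-\beta(X)|$. Thus $U_j-\mathbb EU_j$ is sub-Gaussian with variance proxy $O(2^{-j})$. By independence, $\hat\Psi(z)$ has variance proxy $O((J+1)2^{-J})=O(\log^2m/m)$. There are $O(\epsilon^{-2}e^{H(\epsilon)})$ values of $z$, so
$$\mathbb E\max_z|\hat\Psi(z)-\Psi(z)|=O\bigg(\log m\sqrt{\frac{H(\epsilon)+\log(1/\epsilon)}{m}}\bigg). \tag{7}$$

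On the net of values of $s$, define $\hat F(s)=\min_{t,g}[t+c\hat\Psi(s,t,g)]$. By (4),
$$\max_s|\hat F(s)-F_\beta(s)|\le O(\epsilon)+c\max_z|\hat\Psi(z)-\Psi(z)|.$$
The functions $F_\beta$ are uniformly bounded and Lipschitz. So there is a finite set $\mathcal B_0\subset\mathcal B$ whose functions $F_{\beta'}$ approximate all of them within $\epsilon$. Choose $\hat\beta\in\mathcal B_0$ to minimize $\max_s|\hat F(s)-F_{\hat\beta}(s)|$. Then
$$\|F_\beta-F_{\hat\beta}\|_\infty\le2\max_s|\hat F(s)-F_\beta(s)|+O(\epsilon),$$
and (7) completes the proof. ∎

The proof does not use the bound on total variation. The reconstruction has nearly the correct tradeoff curve, but it need not be close to $\beta$. We make no claim about its computational cost.

### A. Energy Loss

**Theorem 1.** Let $0\le R<C_{\max}$. Then $\Delta_m^{\sf rand}(R)=O(\varepsilon_m)$, where
$$\varepsilon_m=\begin{cases}(m^{-1}\log^3m)^{\gamma_a}&\text{for an $a$-smooth channel},\\[2pt] m^{-1/2}\log^2m&\text{for the AWGN channel}.\end{cases}$$
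One reconstruction serves all such rates. On every channel, $\Delta_m^{\sf ad}(R)=\Omega(m^{-1/2})$.

*Proof.* Take $\epsilon=\varepsilon_m$ in Propositions 1 and 2. This gives $\mathbb E\|F_\beta-F_{\hat\beta}\|_\infty=O(\varepsilon_m)$, and (5) yields the upper bound.

For the lower bound, use the constant functions $M/2$ and $M/2+\sigma/\sqrt m$. Their values of $B_\beta(R)$ differ by $\sigma/\sqrt m$. Under any schedule, the divergence between their data laws is $1/2$, so Le Cam's two-point bound applies. ∎

The locations can be rounded down to the regular $m$-point grid. This replaces $\beta$ by a step function within $K/(m-1)$ in $L_1$, which changes $F_\beta$ by $O(1/m)$. So the gain requires only a random, unequal allocation of measurements among the grid points of [4].

### B. Information Loss

**Theorem 2.** Fix $\eta>0$. On an $a$-smooth or AWGN channel, the reconstruction of Theorem 1 satisfies
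$$\mathbb E|C_\beta(B)-C_{\hat\beta}(B)|=O(\varepsilon_m),$$
uniformly over $\beta\in\mathcal B$ and $B\le B_{\max}-\eta$.

*Proof.* Use (6) in place of (5). ∎

Unlike [4, Cor. 2], this needs no continuity hypothesis on $C_\beta$.

## IV. Adaptive Schedules

This section shows that $\gamma_a$ cannot be improved over the class of $a$-smooth channels. We first construct a finite optimization problem whose value reveals a well-hidden bit.

**Lemma 2.** Let $\alpha=1/500$. For all large $n$, there is a subgroup $S_n$ of $\{\pm1\}^n$, under coordinatewise multiplication, such that

1. $\frac1n\sum_i\xi_i\ge-\frac13$ for every $\xi\in S_n$;
2. for uniform $\xi\in S_n$, $\mathbb E\prod_{i\in V}\xi_i=0$ whenever $1\le|V|\le2\alpha n$.

*Proof.* Take $\lfloor n/20\rfloor$ independent uniform generators. Every nonempty product of them is uniform. By Hoeffding's inequality, the first property fails with probability at most $2^{n/20}e^{-n/18}\to0$.

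The expectation in the second property vanishes unless $\prod_{i\in V}\xi_i=1$ on every generator. So that property fails with probability at most $2^{nh_2(2\alpha)-\lfloor n/20\rfloor}$, where $h_2$ is binary entropy in bits. This tends to zero because $h_2(2\alpha)<0.04$. ∎

Consider the $n$-ary tree of depth $L$. Its root is $\varnothing$, the depth of a node $v$ is $|v|$, and the children of $v$ are $v1,\dots,vn$. Draw a uniform sign $\theta_\varnothing$. For each internal node $v$, draw an independent uniform $\xi^v\in S_n$ and set
$$\theta_{vi}=\theta_v\,\xi_i^v.$$

Introduce a variable $u_v\in[-1,1]$ for every node. Also introduce a variable $u_{v,\xi}\in[-1,1]$ for every internal node $v$ and every $\xi\in S_n$. Define residuals, a penalty and an objective by
$$\rho_{v,\xi}(u)=\frac1n\sum_{i=1}^n\xi_iu_{vi}-\frac13u_v-\frac23u_{v,\xi},\qquad\mathcal E(u)=\sum_{v,\xi}n^{-|v|}\rho_{v,\xi}(u)^2,$$
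$$\Phi_\theta(u)=n^{-L}\sum_{|v|=L}\theta_vu_v+3^{-L}u_\varnothing.$$
The residuals do not depend on $\theta$, and the objective depends only on the signs at the leaves.

**Proposition 3.** There are absolute constants $n_0\ge3$ and $c_0>0$ such that the following hold for $n\ge n_0$ and $L\ge1$.

(a) If $\theta_\varnothing=1$, some $u$ has $\mathcal E(u)=0$ and $\Phi_\theta(u)=1+3^{-L}$.

(b) If $\theta_\varnothing=-1$, every $u$ has $\Phi_\theta(u)\le1-3^{-L}+\sqrt{L\,\mathcal E(u)}$.

(c) Let $\beta_\theta=\beta_*+\epsilon\sum_{|v|=L}\theta_v\phi_v$, where $\beta_*$ does not depend on $\theta$, $|\phi_v|\le1$, and at most one $\phi_v$ is nonzero at each point. If
$$m\epsilon^2\le c_0\sigma^2(\alpha n)^L,$$
then every guess of $\theta_\varnothing$ from $m$ adaptive measurements of $\beta_\theta$ is wrong with probability at least $1/4$.

*Proof.* See Appendix B. ∎

We use (c) as follows. Suppose a functional of $\beta_\theta$ is at least $z+\Delta$ whenever $\theta_\varnothing=1$, and at most $z$ otherwise. Thresholding an estimator at $z+\Delta/2$ gives a guess of $\theta_\varnothing$. Hence every estimator has expected error at least $\Delta/8$ for some $\theta$.

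Our channels have the following form. At each use, the channel draws a *test* $f:[0,1]\to[-\frac12,\frac12]$ from a countable family, independently of the input $x$. It outputs the index of $f$ together with a random sign of mean $f(x)$.

Let $\nu$ be the law of the index and an independent fair sign. Then $w=1\pm f(x)\in[\frac12,\frac32]$. Put
$$\kappa(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)\ \ge\ \tfrac{t^2}2.$$
Identity (2) with $Q=\nu$ becomes
$$I(p)=\int p\,d-\mathbb E_f\,\kappa\Big(\int pf\Big),\qquad d(x):=\mathbb E_f\,\kappa(f(x)). \tag{8}$$
We call a function *symmetric* if it is invariant under $x\mapsto1-x$.

### A. Energy Loss

**Theorem 3.** For every $a\ge0$, there is an $a$-smooth channel, depending only on $a$ and $c$, such that for every $R\in(0,C_{\max})$,
$$\Delta_m^{\sf ad}(R)\ge m^{-\gamma_a}\exp\Big(-O\Big(\frac{\log m}{\log\log m}\Big)\Big).$$
On this channel, $\Delta_m^{\sf ad}(R)$ and $\Delta_m^{\sf rand}(R)$ are therefore both $m^{-\gamma_a+o(1)}$.

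*Proof.* The channel contains one tree for each $n\ge n_0$, with depth $L=n$ and $N=n^n$ leaves.

*Step 1: Representing the variables.* Set
$$\zeta=\tfrac14(1-1/c),\qquad G_n=[\zeta2^{-n-1},\zeta2^{-n}),\qquad b_n=\zeta8^{-n}.$$
To each variable of tree $n$, with index $i=v$ or $i=(v,\xi)$, assign an interval $J_i\subset G_n$ of length $b_nn^{-|v|}$. The total length is at most $b_n(n+1)2^n\le|G_n|$, so these intervals can be chosen disjoint.

Fix a nonzero $C^\infty$ function $\phi$ with compact support in $(0,1)$ such that $|\phi|\le1$, $\phi\ge0$ on $(0,\frac12)$, and $\phi(1-t)=-\phi(t)$. Let $\psi=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$ be the Haar function.

Let $\phi_i$ and $\psi_i$ be copies of $\phi$ and $\psi$ rescaled to $J_i$, with unchanged height, and extended symmetrically to $[0,1]$. With $\mu=c\|\phi\|_1$, define
$$u_i(p)=\frac1{\mu|J_i|}\int p\,\phi_i. \tag{9}$$
The positive and negative parts of $\phi_i$ each have integral $|J_i|\,\|\phi\|_1$. Hence $|u_i(p)|\le1$ on $\mathcal P$. Conversely, if $p=\frac c2(1+u_i\psi_i)$ on $J_i$ and its mirror image, then $u_i(p)=u_i$.

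The function
$$\chi_{v,\xi}=\sum_{i=1}^n\xi_i\phi_{vi}-\tfrac13\phi_v-\tfrac23\phi_{v,\xi}$$
satisfies
$$\int p\,\chi_{v,\xi}=\mu b_nn^{-|v|}\rho_{v,\xi}(u(p)). \tag{10}$$

*Step 2: The channel.* Generate a random test $f$ as follows. Choose $n\ge n_0$ with probability $2^{n_0-n-1}$. Choose $\ell\in\{0,\dots,n-1\}$, $\xi\in S_n$ and signs $\omega_v$ uniformly and independently. Put
$$f=\eta_n\sum_{|v|=\ell}\omega_v\chi_{v,\xi},\qquad\eta_n=\tfrac14(b_n/N)^a. \tag{11}$$
This is a sum of disjoint copies of $\phi$, each of width at least $b_n/N$ and height at most $\eta_n$. Therefore $|f|\le1/4$ and $\|f^{(j)}\|_\infty=O((b_n/N)^{a-j})$ for $j\le\lceil a\rceil$. For $a>0$, it follows that the tests are uniformly bounded in $C^a$.

Let $d_1(x)$ be the mean of $\kappa(f(x))$ under (11). It is symmetric, lies in $[0,\kappa(1/4)]$, and vanishes on $[\zeta/2,1-\zeta/2]$. For $a>0$, it belongs to $C^a$.

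We add one more test $g$ to cancel the oscillations of $d_1$. On $[0,\zeta]$, define $g>0$ by
$$\kappa(g)=\kappa(1/2)-d_1. \tag{12}$$
Thus $g=1/2$ on $[\zeta/2,\zeta]$. Let $g$ decrease smoothly to zero on $[\zeta,2\zeta]$ and vanish on $[2\zeta,\frac12]$. Extend it by $g(1-x)=-g(x)$. The right side of (12) is bounded away from zero, so $g\in C^a$ when $a>0$.

The channel uses $g$ with probability $1/2$, and otherwise draws a test from (11). It is $a$-smooth. Its function $d=(d_1+\kappa(g))/2$ is symmetric and nonincreasing on $[0,\frac12]$. Moreover, $d=\kappa(1/2)/2<1/14$ on $[0,\zeta]$, and $d=0$ on $[2\zeta,1-2\zeta]$.

In (8), keep only the tests of tree $n$, use $\kappa(t)\ge t^2/2$, and average over the signs $\omega_v$. By (10), together with $|S_n|\le2^n$ and $n^{-2\ell}\ge n^{-\ell}/N$,
$$I(p)\le\int p\,d-P_n\,\mathcal E(u(p)),\qquad P_n=\frac{(\eta_n\mu b_n)^2}{8n4^nN}. \tag{13}$$
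If $p$ is symmetric and the residuals of all trees vanish, then (8) gives $I(p)=\int p\,d$. In particular, the uniform density shows that $C_{\max}>0$.

*Step 3: A base density.* We claim that for large $n$ there is a symmetric step density $p_0\in\mathcal P$ such that

- $p_0=c/2$ on $G_n$;
- $p_0$ is constant on $[0,\zeta]\setminus G_n$;
- $\int p_0d=R$.

The uniform density on $[2\zeta,1-2\zeta]$ has height $c$ and $\int pd=0$. The symmetric density equal to $c$ on $[0,1/(2c)]$ maximizes $\int pd$, and this maximum is at least $C_{\max}$ by (8). Averaging it over $[0,\zeta]$ and over the mirror interval does not change the integral.

Mix each of these two densities with a little of the uniform density on $[0,1]$. Their suprema are now below $c$, and their values of $\int pd$ still lie strictly on opposite sides of $R$. Reset both to $c/2$ on $G_n$ and its mirror image, and rescale them elsewhere to have mass one. Since $|G_n|\to0$, both properties survive for large $n$. A convex combination then gives $p_0$. The argument is uniform for $R$ in a compact subset of $(0,C_{\max})$.

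*Step 4: The harvesting functions.* Put
$$\lambda=\min(M,K),\qquad\delta_n=\frac{4\lambda P_n}{n3^n},\qquad\epsilon_n=\frac{\delta_n}{\mu b_n},$$
and define
$$\beta_\theta=\frac M2-\lambda d+\epsilon_n\Big(\sum_{|v|=n}\theta_v\phi_v+3^{-n}\phi_\varnothing\Big).$$
We have $0\le\lambda d\le M/14$, $\mathsf{TV}(\lambda d)\le K/7$ and $N\epsilon_n\to0$. Hence $\beta_\theta\in\mathcal B$ for large $n$. By (9),
$$\int p\beta_\theta=\frac M2-\lambda\int p\,d+\delta_n\Phi_\theta(u(p)).$$

Suppose $\theta_\varnothing=1$. Take $u$ from Proposition 3(a), and let $p=p_0+\frac c2\sum_iu_i\psi_i\in\mathcal P$. This density is symmetric, and the residuals of tree $n$ vanish. All variables of the other trees are zero. Since $d$ is constant on $G_n$, we get $I(p)=\int pd=R$, and
$$\int p\beta_\theta=\frac M2-\lambda R+\delta_n+3^{-n}\delta_n. \tag{14}$$

Suppose $\theta_\varnothing=-1$. For every $p\in\mathcal P$, Proposition 3(b) and (13) give
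$$\begin{aligned}\int p\beta_\theta+\lambda I(p)&\le\frac M2+\delta_n(1-3^{-n})+\delta_n\sqrt{n\mathcal E}-\lambda P_n\mathcal E\\&\le\frac M2+\delta_n(1-3^{-n})+\frac{n\delta_n^2}{4\lambda P_n}=\frac M2+\delta_n.\end{aligned} \tag{15}$$
So the values of $B_{\beta_\theta}(R)$ in the two cases are separated by $3^{-n}\delta_n$.

*Step 5: Choosing the tree.* By Proposition 3(c), the energy loss is at least $3^{-n}\delta_n/8$ whenever
$$m\le m_n:=c_0\sigma^2(\alpha n)^n/\epsilon_n^2.$$
Write $x_n\doteq y_n$ if $|\log(x_n/y_n)|=O(n)$. From the definitions,
$$3^{-n}\delta_n\doteq\epsilon_n\doteq N^{-(2a+1)},\qquad m_{n-1}\doteq m_n\doteq N^{4a+3}.$$
Given a large $m$, take the least $n\ge n_0$ with $m\le m_n$. Then $m\doteq N^{4a+3}$, so $n=O(\log m/\log\log m)$ and $3^{-n}\delta_n\doteq m^{-\gamma_a}$. This proves the lower bound. Theorem 1 gives the last assertion. ∎

### B. Information Loss

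**Corollary 1.** On the channel of Theorem 3, there are $B,\eta>0$ such that every adaptive schedule and reconstruction satisfy
$$\sup_{\beta\in\mathcal B:\ B\le B_{\max}-\eta}\mathbb E|C_\beta(B)-C_{\hat\beta}(B)|\ge m^{-\gamma_a-o(1)}.$$

*Proof.* Fix any $R_0\in(0,C_{\max})$, and set $\eta=\lambda R_0$ and $B=M/2-\eta$. The uniform density on $[2\zeta,1-2\zeta]$ shows that every $\beta_\theta$ has $B_{\max}\ge M/2$.

If $\theta_\varnothing=-1$, then (15) gives $C_{\beta_\theta}(B)\le R_0+\delta_n/\lambda$. If $\theta_\varnothing=1$, apply (14) at the rate $R=R_0+(1+3^{-n})\delta_n/\lambda$. The resulting density delivers energy exactly $B$, so $C_{\beta_\theta}(B)\ge R$. The separation is $3^{-n}\delta_n/\lambda$, and Step 5 applies. ∎

## V. Where the Exponent 1/3 Persists

Theorem 1 uses a random schedule, estimates the tradeoff without finding an optimal input, and stays below capacity. This section shows that none of these restrictions can be dropped. The first theorem adapts standard arguments: moment matching as in [5], [6], and Assouad's hypercube method.

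**Theorem 4.** The following hold on every channel satisfying (1).

(a) For $0\le R\le C_{\max}$, the regular grid gives $\Delta_m^{\sf det}(R)=O(m^{-1/3})$.

(b) For $0\le R<C_{\max}$ and every fixed $\delta>0$, $\Delta_m^{\sf det}(R)=\Omega(m^{-1/3-\delta})$.

(c) For $0\le R<C_{\max}$, every density $\hat p\in\mathcal P$ chosen from $m$ adaptive measurements satisfies
$$\sup_{\beta\in\mathcal B}\mathbb E\Big[B_\beta(R)-\int\hat p\beta\Big]=\Omega(m^{-1/3}).$$

*Proof.* For (a), average the measurements in $k=\lceil m^{1/3}\rceil$ equal bins. Then $\mathbb E\|\hat\beta-\beta\|_1\le K/k+O(\sigma\sqrt{k/m})$, and $|B_\beta(R)-B_{\hat\beta}(R)|\le c\|\hat\beta-\beta\|_1$.

Now let $R<C_{\max}$. Mix a density of nearly maximal information with a little of the uniform density, and average it over fine dyadic intervals. By (3), this gives a dyadic step density $p_0$ and a constant $\varrho>0$ with the following property. Every $p$ with $\int p=1$ and $\|p-p_0\|_\infty\le\varrho$ lies in $\mathcal P$ and has $I(p)\ge R$.

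For a large power of two $k$, let $\psi_1,\dots,\psi_k$ be the Haar functions of height one on $k$ equal cells of $[0,1]$. Put
$$\beta_\theta=\frac M2+\epsilon\sum_i\theta_i\psi_i\in\mathcal B,\qquad\epsilon=\frac{\min(M,K)}{4k},\qquad\theta\in[-1,1]^k.$$
Using $p=p_0+\varrho\sum_i\operatorname{sign}(\theta_i)\psi_i$ for the lower bound, we obtain
$$\varrho\epsilon\frac{\|\theta\|_1}k\le B_{\beta_\theta}(R)-\frac M2\le c\epsilon\frac{\|\theta\|_1}k. \tag{16}$$

For (b), fix an integer $D\ge1$, and let $l_0,\dots,l_D$ be the Lagrange polynomials for the nodes $0,1/D,\dots,1$. For small $h>0$, consider the signed measure with mass $1$ at $h$ and mass $-l_j(h)$ at $j/D$. It annihilates polynomials of degree at most $D$. Also $l_0(h)=1+O(h)$, and $l_j(h)=O(h)$ for $j\ge1$.

Normalize its positive and negative parts, regard them as laws of $\theta_i^2$, and attach a fair sign. This gives priors $\pi_1$ and $\pi_0$ with equal moments up to order $2D$, and with
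$$\mathbb E_{\pi_1}|\theta_i|\ge\sqrt h/2,\qquad\mathbb E_{\pi_0}|\theta_i|=O(h).$$
Fix $h$ so small that $\varrho\,\mathbb E_{\pi_1}|\theta_i|>2c\,\mathbb E_{\pi_0}|\theta_i|$.

A deterministic schedule has $k/2$ cells with at most $2m/k$ measurements each. Draw $\theta_i$ independently from $\pi_1$ or from $\pi_0$ on these cells, and set $\theta_i=0$ elsewhere. By (16) and the law of large numbers, the two priors separate $B_{\beta_\theta}(R)$ by $\Omega(\epsilon)$ with probability tending to one.

Each selected cell has a sufficient statistic $\mathcal N(s_i\theta_i,1)$ with $s_i^2=O(m/k^3)$. Taylor expansion of the shifted Gaussian density in $L_1$ bounds the total variation distance between its two mixture laws by $O(s_i^{2D})$. The distance for the whole experiment is therefore $O(k(m/k^3)^D)$. With $k\asymp m^{1/3+\delta}$ and $D$ large, this tends to zero. The loss is thus $\Omega(\epsilon)$, which proves (b).

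For (c), take $\theta$ uniform on $\{\pm1\}^k$, and define $\Lambda_i,V_i$ as in (19) of Appendix B, with $\psi_i$ in place of $\phi_v$. The posterior mean of $\theta_i$ is $\tanh\Lambda_i$, and $\mathbb E|\Lambda_i|\le\mathbb EV_i+\sqrt{\mathbb EV_i}$. With $\bar V=m\epsilon^2/(k\sigma^2)$, it follows that
$$\mathbb E\int\hat p\beta_\theta-\frac M2\le\frac{c\epsilon}k\sum_i\mathbb E|\Lambda_i|\le c\epsilon\big(\bar V+\sqrt{\bar V}\big).$$
For $k\asymp m^{1/3}$ with a large constant, this is at most $\varrho\epsilon/2$. Comparison with (16) proves (c). ∎

The next theorem proves the $\Omega(m^{-1/3})$ bound stated in [4, Thm. 4] for one fixed channel, and extends it to adaptive schedules. The argument in [4] does not give this. Its channel changes with $m$, and its final quantity $A/r$, where $A=K/(4r)$ and $r\asymp m^{1/3}$, has order $m^{-2/3}$.

**Theorem 5.** There is a $0$-smooth channel, depending only on $c$, for which
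$$\Delta_m^{\sf ad}(C_{\max})=\Theta(m^{-1/3}),$$
although $\Delta_m^{\sf rand}(R)=m^{-1/2+o(1)}$ for every $0\le R<C_{\max}$.

*Proof.* We modify the construction of Theorem 3. Take $L=1$, let $n\ge n_0$ range over powers of two, and use $\phi=\psi$, so that $\mu=c$. Set $\zeta=\min(1,c-1)/(4c)$.

The leaves of tree $n$ receive the $n$ equal subintervals of $[0,\zeta]$. The root receives half of $[\zeta+\zeta/n,\zeta+2\zeta/n)$, and the variables $u_{\varnothing,\xi}$ share the other half. The functions $\psi_i$ of all the trees are mutually orthogonal.

For each $n$ and $\xi\in S_n$, use (9) to choose a linear combination $f_{n,\xi}$ of these functions such that $\int pf_{n,\xi}$ is a positive multiple of $\rho_{\varnothing,\xi}(u(p))$. Scale it to have supremum norm $e^{-n^2}$. Give these tests any positive probabilities summing to one, and define $d_1$ as before.

Define $g$ by (12) on all of $[0,\frac12]$, and by $g(x)=-g(1-x)$ elsewhere. The channel uses $g$ with probability $1/2$ and a random $f_{n,\xi}$ otherwise. Now $d$ is constant. By (8), $I(p)=C_{\max}$ exactly when every test integrates to zero against $p$, as happens for the uniform density.

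Let $p_0$ equal $c/2$ on $[0,2\zeta]$ and its mirror image, and be constant elsewhere with total mass one. The choice of $\zeta$ ensures that $p_0\in\mathcal P$. With $\epsilon=\min(M,K)/(14n)$, put
$$\beta_\theta=\frac M2+\epsilon\Big(\sum_{|v|=1}\theta_v\psi_v+\frac{2n}3\psi_\varnothing\Big).$$
Each $\psi_i$ has variation at most $8$, so $\beta_\theta\in\mathcal B$. By (9), $\int p\beta_\theta=M/2+c\zeta\epsilon\,\Phi_\theta(u(p))$.

If $\theta_\varnothing=1$, take $u$ from Proposition 3(a). The density $p_0+\frac c2\sum_iu_i\psi_i$ is symmetric, and by orthogonality all variables of the other trees are zero. It therefore achieves capacity, with $\Phi_\theta=4/3$. If $\theta_\varnothing=-1$, every capacity-achieving density has $\mathcal E=0$, and hence $\Phi_\theta\le2/3$.

The separation is of order $1/n$, and Proposition 3(c) applies with $n\asymp m^{1/3}$. Theorem 4(a) gives the matching upper bound.

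Finally, replace the tests of all trees beyond $n$ by zero, and recompute $g$. This changes $w$ by $O(e^{-4n^2})$ uniformly. The new kernel is a step function of $x$ on $O(2^n)$ common intervals, so it has rank $O(2^n)$. Using it for $2^n\le k<4^n$ shows that property (17) of Appendix A holds for every $a$. The upper bound of Theorem 1 therefore holds for every $a$. Together with the $\Omega(m^{-1/2})$ bound there, this proves the last claim. ∎

## VI. Conclusion

When measurement locations can be chosen, the optimal loss exponent below capacity over the class of $a$-smooth channels is $(2a+1)/(4a+3)$. A predetermined random schedule attains it, and adaptive sampling does not improve it. On the AWGN channel the optimal exponent is $1/2$. The exponent $1/3$ of [4] remains optimal for deterministic schedules and for the design of the input distribution.

Theorem 3 is a worst-case statement over a smoothness class, and individual channels can be easier. It remains open to characterize the exponent of a given channel, to close the subpolynomial gap between Theorems 1 and 3, and to attain these bounds with an efficient algorithm.

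## Appendix A: Proof of Proposition 1

Consider an $a$-smooth channel. Apart from $A^{-1}\le w\le A$, we use only the following property:
$$\text{for every }k,\ w\text{ is uniformly within }O(k^{-a})\text{ of a kernel of rank }O(k). \tag{17}$$
For $a>0$, this follows from Taylor expansion in $x$ on $k$ equal intervals. For $a=0$, use the zero kernel.

Define $\mathcal W:L_2[0,1]\to L_2(\nu)$ by $(\mathcal Wu)(y)=\int w(x,y)u(x)\,dx$. The remainder in (17) has Hilbert–Schmidt norm $O(k^{-a})$, so its $(k+1)$st singular value is $O(k^{-a-1/2})$. Put $\delta=k^{-a-1/2}$, with $k\ge2$. Then $\mathcal W$ is within $O(\delta)$ in operator norm of an operator of rank $O(k)$.

By a volume argument, the images of the unit balls under $\mathcal W$ and under its adjoint $\mathcal W^*$ each have an $O(\delta)$-net of size $e^{O(k\log k)}$. We use both nets.

Since $\|p\|_2\le\sqrt c$ on $\mathcal P$, there are $e^{O(k\log k)}$ densities $q_j\in\mathcal P$ such that every $p\in\mathcal P$ has $\|\mathcal Wp-\mathcal Wq_j\|_2=O(\delta)$ for some $j$. For this $j$,
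$$d_p-d_{q_j}=\mathcal W^*\log\frac{\mathcal Wq_j}{\mathcal Wp},\qquad\Big\|\log\frac{\mathcal Wq_j}{\mathcal Wp}\Big\|_2\le A\|\mathcal Wq_j-\mathcal Wp\|_2=O(\delta).$$
Thus $d_p-d_{q_j}$ lies in the image under $\mathcal W^*$ of a ball of radius $O(\delta)$. That image has an $O(\delta^2)$-net of size $e^{O(k\log k)}$ in $L_2$, and hence in $L_1$. Therefore
$$H\big(\text{const}\cdot k^{-(2a+1)}\big)=O(k\log k),$$
which is the first claim.

For the AWGN channel, let $\varphi$ be the noise density and $f_p$ the output density. Then
$$d_p(x)=\text{const}-\int\varphi(y-x)\log f_p(y)\,dy,$$
and $|\log f_p(y)|=O(1+y^2)$ uniformly in $p$. So $d_p$ extends to an entire function that is bounded on the complex disk $|x|\le2$, uniformly in $p$. Its $j$th Taylor coefficient is therefore $O(2^{-j})$. Keeping $O(\log(1/\epsilon))$ coefficients, each with $O(\log(1/\epsilon))$ bits, approximates $d_p$ within $\epsilon$ on $[0,1]$. ∎

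## Appendix B: Proof of Proposition 3

*Part (a).* Set $u_v=\theta_v$ and
$$u_{v,\xi}=\frac32\,\theta_v\Big(\frac1n\sum_i\xi_i\xi_i^v-\frac13\Big).$$
The product $\xi\xi^v$ belongs to $S_n$, so the average lies in $[-\frac13,1]$ by Lemma 2. Hence $|u_{v,\xi}|\le1$. Every residual vanishes, and $\Phi_\theta(u)=1+3^{-L}$.

*Part (b).* Define
$$\bar u_\ell=n^{-\ell}\sum_{|v|=\ell}\theta_vu_v,\qquad r_\ell=n^{-\ell}\sum_{|v|=\ell}|\rho_{v,\xi^v}(u)|.$$
Multiply $\rho_{v,\xi^v}$ by $\theta_v$ and average over the nodes of depth $\ell$. This gives $\bar u_{\ell+1}\le\frac13\bar u_\ell+\frac23+r_\ell$, that is,
$$1-\bar u_{\ell+1}\ge\tfrac13(1-\bar u_\ell)-r_\ell.$$
Since $\bar u_0=-u_\varnothing$, iteration yields
$$\Phi_\theta(u)=\bar u_L+3^{-L}u_\varnothing\le1-3^{-L}+\sum_{\ell<L}r_\ell. \tag{18}$$
By the Cauchy–Schwarz inequality, $\sum_{\ell<L}r_\ell\le\sqrt{L\,\mathcal E(u)}$.

*Part (c).* For each leaf $v$, put
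$$\Lambda_v=\frac\epsilon{\sigma^2}\sum_{i=1}^m\phi_v(x_i)\big(T_i-\beta_*(x_i)\big),\qquad V_v=\frac{\epsilon^2}{\sigma^2}\sum_{i=1}^m\phi_v(x_i)^2. \tag{19}$$
The rule that selects the locations does not depend on $\theta$. The likelihood of the data is therefore proportional, as a function of $\theta$, to
$$\prod_{|v|=L}(1+\theta_vt_v),\qquad t_v=\tanh\Lambda_v.$$

For an internal node $v$, take the conditional expectation, given $\theta_v$, of the product over the leaves below $v$. Write the result as a positive multiple of $1+\theta_vt_v$, which defines $t_v\in(-1,1)$. The subtrees are conditionally independent given the signs of their roots. Hence
$$1+\theta_vt_v\ \propto\ \mathbb E_\xi\prod_{i=1}^n(1+\theta_v\xi_it_{vi})=1+\sum_{V\ne\emptyset}\theta_v^{|V|}\,\mathbb E_\xi\Big[\prod_{i\in V}\xi_i\Big]\prod_{i\in V}t_{vi}. \tag{20}$$

Let $\tau=4^{-1/\alpha}$, and call a node *exposed* if $|t_v|>\tau$. Suppose that at most $\alpha n$ children of $v$ are exposed. By Lemma 2, every nonzero term of the sum in (20) has $|V|>2\alpha n$, so it involves more than $\alpha n$ unexposed children. The sum is thus at most $2^n\tau^{\alpha n}=2^{-n}$ in absolute value. For large $n_0$, it follows that
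$$|t_v|\le\frac{2^{-n}}{1-2^{-n}}\le\tau.$$
So every exposed internal node has more than $\alpha n$ exposed children. In particular, an exposed root requires at least $(\alpha n)^L$ exposed leaves. This holds for every data sequence, however the locations were chosen.

It remains to count exposed leaves. We have $\Lambda_v=\theta_vV_v+N_v$, where $N_v=\epsilon\sigma^{-2}\sum_i\phi_v(x_i)Z_i$. This is a sum of martingale differences, so $\mathbb EN_v^2=\mathbb EV_v$. An exposed leaf has $V_v>\tau/2$ or $|N_v|>\tau/2$. The Markov and Chebyshev inequalities give
$$\mathbb P(v\text{ is exposed})\le6\tau^{-2}\,\mathbb EV_v.$$
Since $\sum_vV_v\le m\epsilon^2/\sigma^2\le c_0(\alpha n)^L$, the root is exposed with probability at most $6c_0/\tau^2$. Take $c_0=\tau^2/24$, so that this probability is at most $1/4$.

The posterior mean of $\theta_\varnothing$ is $t_\varnothing$. The smallest possible error probability is therefore
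$$\mathbb E\,\frac{1-|t_\varnothing|}2\ge\frac34\cdot\frac{1-\tau}2\ge\frac14.\qquad∎$$
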